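# Online Non-metric Facility Location with Service Installation Costs Has No Deterministic Polylogarithmic-Competitive Algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Installation Costs, Online Algorithms, Derandomization, Matching Vectors.

**Abstract:** In the non-metric *Online Facility Location with Service Installation Costs* problem (OFL-SIC), an algorithm pays to open facilities, to install services at them, and to connect requests to them. Randomized rounding achieves a competitive ratio of $O(\log^2N)$, where $N$ is the total number of facilities, services, and requests. We ask whether the randomness can be removed when all costs are known in advance. This is possible for ordinary non-metric facility location. For OFL-SIC, we show that it is not: every deterministic algorithm has competitive ratio at least $\exp(\exp(c\sqrt{\log\log N}))$ for a constant $c>0$, which exceeds every power of $\log N$. The bound is unconditional. We also show that it takes all three kinds of cost. If the costs are known in advance and any one kind takes only the values $0$ and $\infty$, there is a deterministic $O(\log^8N)$-competitive algorithm, for which we claim no polynomial running time.

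## 1 INTRODUCTION

A provider that places services at a network of sites makes decisions that its customers can see, and later demand may react to them. The usual guarantee of a randomized online algorithm does not cover this situation, because it assumes that the requests are independent of the algorithm's coin tosses. The guarantee of a deterministic algorithm does cover it.

We study this issue for facility location with service installation costs, introduced by Shmoys *et al.* (Shmoys et al., 2004). Markarian (Markarian, 2021) defined its non-metric online variant and gave a randomized $O(\log(nk)\log m)$-competitive algorithm for $m$ facilities, $n$ requests, and $k$ services. If distances are revealed online, deterministic algorithms have ratio at least $m$ even with one service (Bienkowski et al., 2021). We therefore follow the standard convention and reveal all costs in advance.

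**Definition 1.** (Non-metric OFL-SIC with Known Costs). *An instance has $m$ facilities, $k$ services, and $n$ requests. It specifies an opening cost for each facility, an installation cost for each facility and service, and a connecting cost for each facility and request. These costs lie in $[0,\infty]$ and are known from the start. Requests arrive one by one, each at most once. On arrival, a request $r$ reveals the services it needs. For each such service $s$, the pair $(r,s)$ is a* demand*, and the algorithm must serve it at once: some open facility must have $s$ installed and be connected to $r$. Each purchase is permanent and is paid for once. The goal is to minimize the total cost.*

Let $N=m+n+k$. We consider only sequences whose optimal offline cost $Opt$ is finite. An algorithm is $\gamma$-competitive if it pays at most $\gamma\cdot Opt$ on every such sequence.

With one service, this is non-metric facility location, where randomized rounding can be derandomized (Bienkowski et al., 2021). The new feature of OFL-SIC is that costs are shared at both ends: one connection carries many services, and one installation serves many requests. We ask whether this feature makes randomness necessary. To our knowledge, the question has not been considered before.

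## 2 OUR CONTRIBUTION

We show that randomness is necessary. Every deterministic algorithm has competitive ratio at least
$$\exp\big(\exp\big(c\sqrt{\log\log N}\big)\big)$$
for some constant $c>0$ and all large $N$ (Theorem 1). This holds regardless of running time, with equal opening costs and all other costs in $\{1,\infty\}$. The best earlier lower bound we know of is inherited from online set cover and is $O(\log^2N)$.

We then identify the cause. Call a kind of cost (opening, installation, or connecting) *trivial* if it takes only the values $0$ and $\infty$. A trivial kind can still forbid arbitrary choices. If any one kind is trivial, there is a deterministic $O(\log^8N)$-competitive algorithm with unrestricted running time (Theorem 2). Thus any two kinds of cost admit a deterministic polylogarithmic ratio, and the three together do not.

**Outline.** Section 3 reviews related work. Section 4 proves the lower bound. Section 5 describes the algorithm for instances with a trivial kind of cost, and Section 6 analyzes it. Section 7 lists remaining questions.

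## 3 RELATED WORK

For online set cover with a known set system, Alon *et al.* (Alon et al., 2009) gave a deterministic $O(\log m\log n)$-competitive algorithm and a lower bound of $\Omega(\log m\log n/(\log\log m+\log\log n))$. For non-metric facility location, Alon *et al.* (Alon et al., 2006) obtained ratio $O(\log m\log n)$ with randomization. Bienkowski *et al.* (Bienkowski et al., 2021) nearly matched this deterministically, and Borst *et al.* (Borst et al., 2024) matched it, with $n$ counting all potential clients. Castenow *et al.* (Castenow et al., 2020) studied a metric online problem with several services.

The closest lower bound is due to Hoppenworth *et al.* (Hoppenworth et al., 2026). They use low-degree polynomials to prove an $\exp(\Omega(\sqrt{\log n}))$ bound for online Directed Steiner Network, even against randomized algorithms. Their construction uses general compatibility relations between the labels bought at the two ends of a demand. In OFL-SIC, both ends must choose the same facility. Their bound cannot transfer to OFL-SIC, which has a polylogarithmic randomized ratio.

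Our Lemma 1 adapts known ideas. It uses polynomials modulo several primes (Barrington et al., 1994; Grolmusz, 2000), in the manner of matching vector codes (Yekhanin, 2008; Efremenko, 2012). It evaluates them with registers whose initial contents are arbitrary (Ben-Or and Cleve, 1992; Buhrman et al., 2014). Henzinger *et al.* (Henzinger et al., 2026) combined these two tools for tree evaluation. The new step here is to embed such a computation in a graph of requests and services.

Our algorithm uses dyadic time blocks (Bentley and Saxe, 1980) and the game argument of Ben-David *et al.* (Ben-David et al., 1994).

**Remark.** As printed, the algorithm of (Markarian, 2021) uses one random threshold for all facilities. Its bound requires an independent threshold for each facility, as in (Alon et al., 2006). Let each threshold be the minimum of $2\lceil\log(nk)\rceil$ uniform variables. A demand whose paths have bottleneck fractions $\phi_i$ with $\sum_i\phi_i\ge1$ is then missed with probability at most $\prod_i(1-\phi_i)^{2\lceil\log(nk)\rceil}\le(nk)^{-2}$, as the analysis needs. Neither of our theorems depends on this.

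## 4 LOWER BOUND

The adversary works in rounds. The demands of a round form a bipartite graph between fresh requests and fresh services. Each facility can be used only by a fixed set of vertices, and it is economical when the graph is dense on that set.

The adversary must make the graph sparse at every facility opened so far, while keeping it dense at most others. Each edge lies in many facilities, so these requirements interact. We meet them by making the paths inside a facility carry out a computation that decides whether that facility is to be spoiled.

**Masked Programs.** The computation reads its input $i$ only through $x$ and $x+i$, for an arbitrary mask $x$.

**Lemma 1.** *For every large $\kappa$, there are an even number $C=2^{O(\log\kappa/\log\log\kappa)}$ and a set $\mathcal Y=\mathcal Z\times\mathbb F_3$ with $\log|\mathcal Y|=2^{O(\log^2\kappa)}$ such that the following holds. For every $f:\mathbb F_2^\kappa\to\{0,1\}$, there are maps $\pi_0,\dots,\pi_{C-1}$ from $\mathbb F_2^\kappa$ to the permutations of $\mathcal Y$ such that, for all $x,i\in\mathbb F_2^\kappa$, applying*
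$$\pi_0(x),\ \pi_1(x+i),\ \pi_2(x),\ \dots,\ \pi_{C-1}(x+i)$$
*in this order takes every $(z,b)\in\mathcal Y$ to some $(z,b')$, where $b'=b$ if and only if $f(i)=0$.*

*Proof.* Let $\mathcal P$ consist of the first $\rho$ odd primes, with $\rho$ minimal such that their product exceeds $\kappa$. By Chebyshev's estimates, $\max\mathcal P=O(\log\kappa)$ and $\rho=O(\log\kappa/\log\log\kappa)$.

For $\ell\in\mathcal P$, let $\chi_\ell(x)$ be the vector over $\mathbb F_\ell$ with an entry $(-1)^{\sum_{j\in S}x_j}$ for each $S\subseteq[\kappa]$ with $|S|<\ell$. The Hamming distance
$$D(y,i)=\sum_j\tfrac12\big(1-(-1)^{y_j}(-1)^{i_j}\big)$$
is affine in the signs $(-1)^{i_j}$. Hence there is a vector $u_\ell(y)$ such that, in $\mathbb F_\ell$,
$$h_\ell(y,i):=1-D(y,i)^{\ell-1}=\langle u_\ell(y),\chi_\ell(i)\rangle .$$
This value is $1$ if $\ell$ divides $D(y,i)$ and $0$ otherwise. Since $D(y,i)\le\kappa$, it is $1$ for all $\ell\in\mathcal P$ exactly when $y=i$.

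An element $z\in\mathcal Z$ consists of one vector $z_\ell$ over $\mathbb F_\ell$ for each $\ell\in\mathcal P$, of the same length as $\chi_\ell$. This gives the bound on $|\mathcal Y|$. Choose $\gamma_\ell:\mathbb F_\ell\to\mathbb F_3$ with $\gamma_\ell(w+1)\ne\gamma_\ell(w)$ for all $w$, by 3-colouring a cycle. List the subsets of $\mathcal P$ as $A_0=\emptyset,A_1,\dots,A_{2^\rho-1}$, and put $A_{2^\rho}=\emptyset$ and $C=2^{\rho+1}$.

Write $\odot$ for the entrywise product and $[\cdot]$ for the indicator of a condition. For $0\le c<2^\rho$, define two permutations:

- $\pi_{2c}(\xi)$ adds to $b$ the value $(-1)^{\rho-|A_c|}\sum_yf(y)\prod_\ell\gamma_\ell\big(\langle u_\ell(y),\chi_\ell(\xi)\odot z_\ell\rangle\big)$.
- $\pi_{2c+1}(\xi)$ adds $\big([\ell\in A_{c+1}]-[\ell\in A_c]\big)\chi_\ell(\xi)$ to each $z_\ell$.

Start from $(z,b)$. When $\pi_{2c}(x)$ is applied, register $\ell$ holds $z_\ell+[\ell\in A_c]\chi_\ell(x+i)$, and at the end it holds $z_\ell$ again. Since $\chi_\ell(x)\odot\chi_\ell(x+i)=\chi_\ell(i)$, the argument of $\gamma_\ell$ is $w_{\ell,y}+[\ell\in A_c]h_\ell(y,i)$, where $w_{\ell,y}=\langle u_\ell(y),\chi_\ell(x)\odot z_\ell\rangle$. Summing over $c$ gives
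$$b'-b=\sum_yf(y)\prod_\ell\Big(\gamma_\ell\big(w_{\ell,y}+h_\ell(y,i)\big)-\gamma_\ell(w_{\ell,y})\Big).$$
The product is zero for $y\ne i$ and nonzero for $y=i$. □

**Indices.** Fix a large integer $t$ and let $V=\mathbb F_2^{4t}$. An *index* is a tuple
$$i=(a,p_1,\dots,p_t,q_1,\dots,q_t)\in V^{2t+1}=\mathbb F_2^\kappa,\qquad\kappa=4t(2t+1).$$
We write $p_0=q_0=a$. The indices with a given $a$ form a *slice*. There are $16^t$ slices, each of size $M=|V|^{2t}$.

Take $C$ and $\mathcal Y$ from Lemma 1 and put $L=2C$. A *position* is an element $\theta$ of $\mathbb Z_L=\{0,\dots,L-1\}$. Let $\tau(\theta)=\lfloor\theta/2\rfloor\bmod2$.

**Graph Formulation.** Let $\mathcal X$ be the set of matrices over $V$ with rows and columns numbered $0,\dots,t$. The vertices do not depend on $f$.

- A *left vertex* is a tuple $(\theta,\bar q,X,Y)$, where $\theta$ is a list of $t$ even positions, $\bar q\in V^t$, $X\in\mathcal X$, and $Y\in\mathcal Y^t$. Put $\bar q_0=0$, $\alpha_0=1$, and $\alpha_j=\tau(\theta_j)$ for $j\ge1$. The vertex *belongs to* index $i$ if $\bar q_j=q_j+\alpha_ja$ for all $j$.
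- A *right vertex* is a tuple $(\theta',\bar p,X',Y')$ of the same form with odd positions. Put $\bar p_0=0$, $\beta_0=1$, and $\beta_l=\tau(\theta'_l)$ for $l\ge1$. The vertex *belongs to* index $i$ if $\bar p_l=p_l+\beta_la$ for all $l$.

Exactly $\nu=C^t|\mathcal X||\mathcal Y|^t$ vertices on each side belong to a given index.

Given $f:\mathbb F_2^\kappa\to\{0,1\}$ and its program from Lemma 1, the graph $G_f$ joins a left and a right vertex when the following conditions hold.

1. $\theta'_j=\theta_j\pm1$ for all $1\le j\le t$.
2. $X_{jl}+X'_{jl}=\alpha_j\bar p_l+\beta_l\bar q_j$ for all $0\le j,l\le t$.
3. If $\theta'_j=\theta_j-1$, then $Y'_j=Y_j$. If $\theta_j=2c$ and $\theta'_j=2c+1$, then $Y'_j=\pi_c(\xi_j)(Y_j)$, where
$$\xi_j=(X_{j0},X_{j1},\dots,X_{jt},X'_{1j},\dots,X'_{tj}).$$

These conditions mention no index. The next lemma shows that, among the vertices belonging to any index $i$, they nevertheless run $t$ copies of the program on input $i$.

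Let $G_f[i]$ be the subgraph induced by the vertices belonging to $i$. For $\xi\in\mathbb F_2^\kappa$, let $H(i,\xi)$ be the 2-regular graph on $\mathbb Z_L\times\mathcal Y$ whose edges, for $0\le c<C$ and $y\in\mathcal Y$, are
$$(2c,y)\sim\big(2c+1,\ \pi_c(\xi+(c\bmod2)\,i)(y)\big),\qquad(2c+1,y)\sim(2c+2,y).$$
In a *tensor product* of graphs, two tuples are adjacent if they are adjacent in every coordinate.

**Lemma 2.** *The graph $G_f[i]$ is a disjoint union of pieces, one for each $x\in\mathcal X$. Under the coordinates $(\theta_j,Y_j)_{j=1}^t$, each piece is the part of a tensor product $H(i,x^1)\times\dots\times H(i,x^t)$ in which all positions have the same parity. Moreover, for each slice, the graphs $G_f[i]$ with $i$ in that slice partition the edges of $G_f$. In particular, $G_f$ has $2^tM\nu$ edges.*

*Proof.* Define the *mask* of a vertex belonging to $i$ by
$$x_{jl}=X_{jl}+\alpha_jp_l\quad\text{(left)},\qquad x_{jl}=X'_{jl}+\beta_lq_j\quad\text{(right)}.$$
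Given $i$ and the mask, a vertex is determined by its coordinates $(\theta_j,Y_j)_j$, and all coordinates of a common parity occur.

In characteristic two,
$$\alpha_j\bar p_l+\beta_l\bar q_j=\alpha_jp_l+\beta_lq_j,$$
because the two terms $\alpha_j\beta_la$ cancel. So Condition 2 says exactly that the two masks are equal.

For a common mask $x$, put $x^j=(x_{j0},x_{j1},\dots,x_{jt},x_{1j},\dots,x_{tj})$. If $\theta_j=2c$ and $\theta'_j=2c+1$, then $\alpha_j=\beta_j=c\bmod2$. Hence $\xi_j=x^j+(c\bmod2)\,i$. Conditions 1 and 3 therefore say that the $j$-th coordinates are adjacent in $H(i,x^j)$ for every $j$. This proves the first claim and shows that $G_f[i]$ is $2^t$-regular, with $2^t\nu$ edges.

Finally, fix an edge and a value $a$. The equations $q_j=\bar q_j+\alpha_ja$ and $p_l=\bar p_l+\beta_la$ determine the unique index in that slice to which both endpoints belong. □

**Facilities.** There is a facility $(i,\sigma)$ for each index $i$ and each $\sigma\in\mathbb F_3^t$. It *contains* every right vertex belonging to $i$. It contains a left vertex belonging to $i$ if, for every $j$ with $\theta_j=0$, the $\mathbb F_3$-component of $Y_j$ equals $\sigma_j$.

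Left vertices are requests, right vertices are services, and edges are demands. Connecting or installing a vertex at a facility costs $1$ if the facility contains it, and $\infty$ otherwise. None of these costs depends on $f$.

**Lemma 3.** *Suppose that all facilities $(i,\sigma)$ with a given index $i$ are open. Then the edges of $G_f[i]$ can be served at further cost at most $2^{t+1}\nu$. If $f(i)=0$, they can be served at further cost $2\nu$.*

*Proof.* Each edge of $G_f[i]$ has both endpoints in some facility $(i,\sigma)$. Paying $2$ per edge gives the first bound.

If $f(i)=0$, Lemma 1 shows that each $H(i,\xi)$ is a disjoint union of cycles of length $L$. Each cycle has one vertex at position $0$. Call the $\mathbb F_3$-component of that vertex the colour of the cycle.

Assign a vertex of $G_f[i]$ to the facility $(i,\sigma)$ in which $\sigma_j$ is the colour of the cycle through its $j$-th coordinate. This facility contains the vertex, and adjacent vertices get the same facility. So it suffices to pay $1$ per vertex. □

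Put $g=(\cos\frac{\pi}{2L})^{-t}$. Then $\exp(t/L^2)\le g\le2^t$.

**Lemma 4.** *If $f(i)=1$, every set $W$ of vertices contained in a facility $(i,\sigma)$ spans at most $2^t|W|/(2g)$ edges of $G_f$.*

*Proof.* In each factor $H(i,x^j)$, delete the vertices at position $0$ whose $\mathbb F_3$-component is not $\sigma_j$. By Lemma 1, two consecutive visits of a cycle to position $0$ have different $\mathbb F_3$-components, so at least one of them is deleted. What remains is a union of paths with at most $2L-1$ vertices each. Its spectral radius is at most $2\cos\frac\pi{2L}$.

By Lemma 2, the facility induces a disjoint union of induced subgraphs of tensor products of $t$ such graphs. Spectral radii multiply under tensor products. So the adjacency matrix $A$ of the graph induced by the facility has spectral radius at most $2^t/g$. The number of edges spanned by $W$ is $\frac12\mathbf 1_W^{\top}A\mathbf 1_W\le2^t|W|/(2g)$. □

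**The Adversary.** Put
$$R=\lceil g\,3^tM\rceil\le6^tM,\qquad F=2gM\nu .$$
Every facility has opening cost $F$. The instance has $R$ disjoint copies of the vertex set, one per round, all sharing the same facilities.

Fix a deterministic algorithm. At the start of a round, the adversary stops if at least $R$ facilities are open. Otherwise, it sets $f(i)=1$ exactly when some facility $(i,\sigma)$ is open. The left vertices of the round's copy then arrive in a fixed order, each asking for its neighbours in $G_f$. There are at most $R$ rounds.

**Lemma 5.** *The algorithm pays at least $RF$, and $Opt\le3RF/g$.*

*Proof.* If the adversary stops early, the algorithm has paid at least $RF$ in opening costs. Otherwise, there are $R$ rounds. A round in which a facility is opened costs at least $F$.

In any other round, all $2^tM\nu$ edges are served by facilities with $f(i)=1$. Apply Lemma 4 to the vertices of this round's copy bought at each such facility. At least $2gM\nu=F$ connections and installations must have been bought for this copy. The copies are disjoint, so the total is at least $RF$.

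For the offline solution, call an index *spoiled* if $f(i)=1$ in the last round played. Indices that are not spoiled have $f(i)=0$ in all rounds. Fewer than $R$ indices are spoiled, so some slice has at most $R/16^t\le2^{-t}M$ of them.

Open all facilities whose index lies in that slice. This costs $3^tMF\le RF/g$. By Lemmas 2 and 3, each round can then be served at cost at most
$$M\cdot2\nu+2^{-t}M\cdot2^{t+1}\nu=4M\nu=2F/g .$$
Summing over at most $R$ rounds proves the bound. □

The proof still works if each infinite cost is replaced by $RF$.

The instance has $m=2^\kappa3^t$ and $n=k=R|V|^t\nu$. Since $\kappa=O(t^2)$, Lemma 1 gives
$$\log(m+n+k)=2^{O(\log^2t)},\qquad L=t^{o(1)}.$$
Hence $g\ge\exp(\sqrt t)$ for large $t$. Given a large $N$, choose $t=\lfloor\exp(c_0\sqrt{\log\log N})\rfloor$ for a small constant $c_0>0$, so that $m+n+k\le N$. Pad the instance with unused services. Lemma 5 gives ratio at least $g/3$, and we obtain the following.

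**Theorem 1.** (Lower Bound). *There is a constant $c>0$ such that, for every sufficiently large $N$, some instance of non-metric OFL-SIC with known costs and $m+n+k=N$ forces every deterministic online algorithm to have competitive ratio at least $\exp(\exp(c\sqrt{\log\log N}))$. The instance has equal opening costs, and all its other costs lie in $\{1,\infty\}$.*

## 5 ONLINE ALGORITHM

From now on, one kind of cost is trivial, and $i$ denotes a facility. We describe a randomized procedure that succeeds with positive probability against every adaptive adversary. Section 6 derives a deterministic algorithm from it.

**Clients, Links, and Items.** For a demand $e=(r,s)$, let $\Phi(e)$ be the set of facilities at which all three costs for $e$ are finite. At these facilities, the trivial purchase is free and is made whenever needed. We name the other two purchases as follows.

| Trivial kind | Client of $e$ | Link at facility $i$ | Item of $e$ at facility $i$ |
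|---|---|---|---|
| opening | $r$ | connect $r$ to $i$ | install $s$ at $i$ |
| installation | $r$ | connect $r$ to $i$ | open $i$ |
| connecting | $s$ | install $s$ at $i$ | open $i$ |

A demand $e$ is served once its client's link and its item are both bought at some $i\in\Phi(e)$. In each row, the following holds.

$(*)$ *Either all demands of a client arrive together, or the item at each facility is the same for all demands.*

**Fractional Covering.** We use the following result (Buchbinder and Naor, 2009). Given $d$ variables with nonnegative costs and constraints $\sum_{j\in S}x_j\ge1$ arriving online, a deterministic algorithm maintains a nondecreasing feasible solution in $[0,1]^d$ whose cost is $O(\log(2d))$ times the fractional optimum. By postponing increases, we may assume that it starts from zero and raises only variables in the current constraint.

**Parameters.** The procedure is given a budget $T$, and the adversary must keep $Opt\le T$. Put
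$$\Lambda=\lceil\log_2N\rceil+2\ge4,\qquad Q=200\Lambda^6 .$$
Time is measured by arrivals. A *block* is a time interval $\{(j-1)2^h+1,\dots,j2^h\}\subseteq\{1,\dots,n\}$, for integers $j\ge1$ and $h\ge0$. Each time lies in at most $\Lambda$ blocks. Each prefix $\{1,\dots,\tau\}$ is a disjoint union of at most $\Lambda$ blocks.

The procedure keeps fractions $x$ for links and $z$ for items. Each client also runs its own fractional covering algorithm, with a second set of link fractions $x'$. Write $\Delta_Bz$ for the increase of $z$ during block $B$.

**Procedure, on Each Arrival.**

1. For each new demand $e$, with client $v$, raise $x$ and $z$ until
$$\sum_{i\in\Phi(e)}\min\{x_{v,i},\,z_{\mathrm{item}(e,i)}\}\ge1 .$$
To do this, give the fractional covering algorithm all constraints that select one of the two variables for each $i\in\Phi(e)$.
2. For each block $B$ ending now and each facility $i$, draw a fresh uniform threshold $\eta_{B,i}\in(0,1]$. Buy every item at $i$ with $Q\,\Delta_Bz\ge\eta_{B,i}$.
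3. For each new demand $e$, with client $v$, let $\Gamma(e)$ be the set of $i\in\Phi(e)$ at which the item of $e$ is now bought. If $\Gamma(e)\ne\emptyset$, give the constraint $\sum_{i\in\Gamma(e)}x'_{v,i}\ge1$ to the algorithm of $v$. Whenever $x'_{v,i}$ rises by $\delta$, buy that link with probability $\min\{1,3\Lambda\delta\}$.

The optimal solution satisfies all constraints of Step 1. So $x$ and $z$ together cost $O(\Lambda T)$ in every run.

## 6 COMPETITIVE ANALYSIS

Fix any deterministic adaptive adversary. The main task is to show that the items bought in Step 2 leave every client with a cheap covering problem in Step 3, although the adversary sees those items.

**Witnesses.** A *witness* of length $w\ge1$ consists of two parts. The first is a list of $w$ *entries*, each a pair (possible demand, time), with repetitions allowed. The second is a set $J$ of the facilities whose link cost for some fixed client is at most some fixed value. There are at most $N^{3w+2}\le N^{5w}$ witnesses of length $w$.

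For a completed block $B$ and $i\in J$, consider the entries $(e,\tau)$ such that $i\in\Phi(e)$ and $B$ ends no later than $\tau$. Let $\mu_{B,i}$ be the $\Lambda$-th largest value of $\Delta_Bz_{\mathrm{item}(e,i)}$ among them, or $0$ if there are fewer than $\Lambda$ such entries.

The *mass* of the witness is $\sum_{B,i}\mu_{B,i}$. The witness is *hit* if $\eta_{B,i}\le Q\mu_{B,i}$ for some $B$ and some $i\in J$.

**Lemma 6.** *With probability at least $0.99$, for every $w$, every witness of length $w$ and mass at least $w/(32\Lambda^5)$ is hit.*

*Proof.* Fix a witness. Each $\mu_{B,i}$ is determined before $\eta_{B,i}$ is drawn, and $\max\{0,1-y\}e^y\le1$ for $y\ge0$. Hence
$$[\text{not hit so far}]\cdot\exp(Q\cdot\text{mass so far})$$
is a nonnegative supermartingale starting at $1$. The witness therefore ends with the stated mass and no hit with probability at most $e^{-6\Lambda w}$. Finally, $\sum_{w\ge1}N^{5w}e^{-6\Lambda w}\le0.01$. □

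**Lemma 7.** *Suppose the event of Lemma 6 holds. Fix a client, let $U$ be its demands, and let $c_i$ and $x_i$ be its link costs and final link fractions. Then the constraints $\sum_{i\in\Gamma(e)}x'_i\ge1$, for $e\in U$, have a nonnegative solution of cost at most $K\sum_ic_ix_i$, where $K=200\Lambda$.*

*Proof.* We ignore links of infinite cost. Put $U_i=\{e\in U:i\in\Gamma(e)\}$. If the claim fails, linear programming duality gives a number $P>K\sum_ic_ix_i$ and a probability distribution $\omega$ on $U$ with
$$\omega(U_i)\le c_i/P\quad\text{for all }i.\tag{1}$$
We construct a witness of large mass that is not hit.

*Choosing a scale.* For $i\in\Phi(e)$, let $\phi_{e,i}$ be the minimum of $x_i$ and the fraction of $\mathrm{item}(e,i)$ just after $e$ is processed. For other $i$, let it be $0$. By Step 1, $\sum_i\phi_{e,i}\ge1$.

For $\phi\in\{1,\frac12,\dots,2^{-\Lambda}\}$, put $A_{i,\phi}=\omega\{e:\phi_{e,i}\ge\phi\}$. Every $y\in[0,1]$ satisfies $y\le2^{-\Lambda}+\sum_\phi\phi\,[y\ge\phi]$. Since $m2^{-\Lambda}\le1/4$, it follows that
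$$\sum_{i,\phi}\phi A_{i,\phi}\ge3/4 .$$

Terms with $A_{i,\phi}\le Kc_i/(8P)$ contribute at most $\sum_i2x_iKc_i/(8P)\le1/4$, because $A_{i,\phi}>0$ requires $\phi\le x_i$. Terms with $A_{i,\phi}\le2^{-\Lambda-1}$ contribute at most $1/4$. Group the remaining terms by $\phi$ and by the power of two $A$ with $A<A_{i,\phi}\le2A$.

There are at most $(\Lambda+1)^2\le2\Lambda^2$ groups. So one group, with parameters $\phi,A$ and facility set $J_0$, satisfies
$$|J_0|\,\phi A\ge\frac1{16\Lambda^2},\qquad\frac{c_i}P<\frac{16A}K\quad\text{for }i\in J_0.\tag{2}$$
Let $J$ be the set of facilities with $c_i\le\max_{j\in J_0}c_j$. By (1) and (2), $\omega(U_i)\le16A/K$ for all $i\in J$.

*Choosing the entries.* Draw $w=2\Lambda^2/A$ demands independently from $\omega$, and pair each with its arrival time. We want two properties.

- (a) For each $i\in J_0$, at least $\Lambda^2$ entries have $\phi_{e,i}\ge\phi$.
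- (b) For each $i\in J$, fewer than $\Lambda$ entries have $e\in U_i$.

The count in (a) has mean at least $2\Lambda^2$, and the count in (b) has mean at most $\Lambda/6$. By the Chernoff bounds, each of these at most $2m$ conditions fails with probability at most $2^{-\Lambda}$. So some list satisfies them all. Together with $J$, it forms our witness.

*The mass is large.* Fix $i\in J_0$, and let $\tau$ be the earliest time among the entries in (a). By $(*)$, the item of each such entry at $i$ has fraction at least $\phi$ at time $\tau$.

Split $\{1,\dots,\tau\}$ into at most $\Lambda$ blocks. For each entry, the fraction rises by at least $\phi/\Lambda$ in one of these blocks. Some block $B$ does this for at least $\Lambda$ entries, so $\mu_{B,i}\ge\phi/\Lambda$. By (2), the mass is at least
$$\frac{|J_0|\phi}{\Lambda}\ge\frac1{16\Lambda^3A}=\frac w{32\Lambda^5}.$$

*The witness is not hit.* Suppose $\eta_{B,i}\le Q\mu_{B,i}$ for some $i\in J$. Then, at the end of $B$, Step 2 buys the items at $i$ of at least $\Lambda$ entries that have $i\in\Phi(e)$ and arrive no earlier. These entries lie in $U_i$, contradicting (b).

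Thus the event of Lemma 6 fails, which is a contradiction. □

**Cost in Step 2.** Conditional on the past, the expected cost of the items bought for block $B$ is at most $Q$ times the cost of $\Delta_Bz$. Each increase is counted in at most $\Lambda$ blocks. The expected total is therefore $O(Q\Lambda^2T)=O(\Lambda^8T)$. By Markov's inequality, the cost is $O(\Lambda^8T)$ with probability at least $3/4$.

**Cost in Step 3.** On the event of Lemma 6, Lemma 7 shows that every $\Gamma(e)$ is nonempty. It also shows that the fractions $x'$ of all clients cost at most some fixed bound
$$T'=O(\Lambda\cdot K\cdot\Lambda T)=O(\Lambda^3T).$$
In any run, consider the coin tosses for those increases after which the total cost of $x'$ is still at most $T'$. The links they buy have expected cost at most $3\Lambda T'$. So they cost $O(\Lambda^4T)$ with probability at least $3/4$. On the event of Lemma 6, these are all the tosses.

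**Feasibility.** Fix a possible demand $e$ with client $v$. We call some tosses for the links of $v$ *relevant*.

- If clients are requests and $e$ arrives, the relevant tosses are those for $i\in\Gamma(e)$. This set is known before any toss for $v$.
- If clients are services, the relevant tosses are those for $i\in\Phi(e)$. Here $x'_{v,i}$ rises only when $i$ is open. So every relevant toss made by the time $e$ is processed concerns a facility in $\Gamma(e)$.

In both cases, relevance is known before the toss. If $e$ arrives with $\Gamma(e)\ne\emptyset$ and is left unserved, then all relevant tosses so far have failed, and their values $\delta$ sum to at least $1$. The supermartingale argument of Lemma 6 bounds the probability of this by $e^{-3\Lambda}$. The sum over all demands is at most $N^2e^{-3\Lambda}\le0.01$.

The four failure probabilities sum to less than $1$. Hence, against every adversary that keeps $Opt\le T$, some run serves every demand on arrival at total cost at most $\gamma T$, for a fixed $\gamma=O(\Lambda^8)$.

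**Removing the Randomness.** Consider the game in which the adversary presents requests subject to $Opt\le T$, and the algorithm wins by serving them at cost at most $\gamma T$. This is a finite game of perfect information, so one player has a deterministic winning strategy. A winning adversary would defeat every run of our procedure, which we have just excluded. So the algorithm has a winning strategy, and exhaustive search finds it.

It remains to remove the budget. While the optimum of the requests seen so far is $0$, use only free purchases. Afterwards, let $T$ be the least power of two that is at least this optimum. Whenever $T$ changes, restart the winning strategy for the new budget with the current request.

The requests of each phase have optimum at most that phase's budget. The budgets sum to at most $4\cdot Opt$, so the total cost is at most $4\gamma\cdot Opt$. This proves the following.

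**Theorem 2.** (Upper Bound). *Consider non-metric OFL-SIC with known costs, and suppose that the opening costs, the installation costs, or the connecting costs all lie in $\{0,\infty\}$. Then there is a deterministic online algorithm, with unrestricted running time, whose competitive ratio is $O(\log^8N)$.*

## 7 CONCLUDING REMARKS & FUTURE WORK

Randomized and deterministic algorithms for non-metric OFL-SIC are separated by more than any polylogarithmic factor, and the separation requires all three kinds of cost.

We have not determined the optimal deterministic ratio. In particular, we prove no $N^{o(1)}$ upper bound for general instances. Our construction uses the program of Lemma 1 only through its stated properties, so a smaller workspace with a comparable number of steps would improve Theorem 1 directly.

We have not optimized the exponent in Theorem 2, and a polynomial-time version would be of interest. Finally, our hard instance violates the triangle inequality. It would be interesting to know whether randomness is still necessary when connecting costs form a metric and installation costs remain arbitrary.

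## REFERENCES

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2006). A general approach to online network optimization problems. *ACM Trans. Algorithms*, 2(4):640–660.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. *SIAM J. Comput.*, 39(2):361–370.

Barrington, D. A. M., Beigel, R., and Rudich, S. (1994). Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity*, 4:367–382.

Ben-David, S., Borodin, A., Karp, R., Tardos, G., and Wigderson, A. (1994). On the power of randomization in on-line algorithms. *Algorithmica*, 11(1):2–14.

Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21(1):54–58.

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358.

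Bienkowski, M., Feldkord, B., and Schmidt, P. (2021). A nearly optimal deterministic online algorithm for non-metric facility location. In *STACS 2021*. arXiv:2007.07025.

Borst, S., Eliáš, M., and Venzin, M. (2024). Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. arXiv:2410.18542.

Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34(2):270–286.

Buhrman, H., Cleve, R., Koucký, M., Loff, B., and Speelman, F. (2014). Computing with a full memory: catalytic space. In *STOC 2014*.

Castenow, J., Feldkord, B., Knollmann, T., Malatyali, M., and Meyer auf der Heide, F. (2020). The online multi-commodity facility location problem. In *SPAA 2020*, pages 129–139.

Efremenko, K. (2012). 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 41(6):1694–1703.

Grolmusz, V. (2000). Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 20(1):71–86.

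Henzinger, A., Pyne, E., and Ragavan, S. (2026). Catalytic tree evaluation from matching vectors. arXiv:2602.14320.

Hoppenworth, G., Long, Y., Mahabadi, S., and Tarnawski, J. (2026). Hardness of online directed Steiner network. arXiv:2609.22605.

Markarian, C. (2021). Online non-metric facility location with service installation costs. In *ICEIS 2021*, volume 1, pages 737–743.

Shmoys, D. B., Swamy, C., and Levi, R. (2004). Facility location with service installation costs. In *SODA 2004*, pages 1088–1097.

Yekhanin, S. (2008). Towards 3-query locally decodable codes of subexponential length. *J. ACM*, 55(1).
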